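# The Rank of Cone Adaptation Cuts in Exact Concave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cone adaptation deepens a concavity cut by moving the apex of the cone from which the cut is derived. For zero tolerance, cuts of this kind are known to yield a finite algorithm under a regularity condition on the level sets. We ask how many rounds are needed if the apex may be any point of the level set and each round adds all available cuts. Suppose that a polytope in $\mathbb R^n$ has $N\ge n$ vertices in a compact level set. We show that after at most $n+n\ln(N/n)$ rounds everything that valid cuts can eliminate has been eliminated. No regularity condition is required, and for $n\ge2$ the bound is optimal up to an absolute constant factor, even for strictly concave functions. In particular, the number of rounds is polynomial in the dimension and the number of facets. With at most $2n$ facets it is $O(n^2)$, and $\Omega(n^2/\log n)$ rounds may be necessary just to confirm an optimal solution.

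**Key words:** Concave minimization, Cutting plane, Concavity cut, Cone adaptation, Rank, Centerpoint.

## 1. Introduction

We consider the problem

$$\min\{f(x)\mid x\in P\},\tag{1.1}$$

where $P\subset\mathbb R^n$ is a full-dimensional polytope with $m$ facets and $f:\mathbb R^n\to\mathbb R$ is a concave function whose level sets

$$L(\gamma)=\{x\in\mathbb R^n\mid f(x)\ge\gamma\}\tag{1.2}$$

are compact. Let $\widehat f$ be the best objective value found so far. A cutting plane algorithm removes parts of $P$ that lie in $L(\widehat f-\varepsilon)$ until nothing is left. The tolerance $\varepsilon=0$ gives the exact case. Background can be found in Horst and Tuy (1996).

The classical tool is the concavity cut of Tuy (1964), which is derived from the cone at a vertex of the current polytope. Such cuts may become very shallow. One can enforce termination by adding facial cuts (Majthay and Whinston, 1974). Porembski (2001) instead moved the apex of the cone away from the polytope and widened the cone just enough to contain the polytope again. This procedure, *cone adaptation*, guarantees a fixed depth for $\varepsilon>0$. Porembski (2002) obtained a finite algorithm for $\varepsilon=0$ under his FC condition, which forbids the boundary of the level set to contain a segment joining two points on edges of $P$. Strictly concave functions satisfy this condition. In both papers the guaranteed depth depends on distances to the boundary of the level set, so the arguments give no bound in terms of $n$ and $m$.

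In integer programming the strength of a family of cuts is measured by its *rank*, the number of rounds needed when each round adds all cuts of the family (Chvátal, 1973). For example, the largest Chvátal rank of a polytope in $[0,1]^n$ is of order $n^2$ (Rothvoß and Sanità, 2017; Del Pia, 2026). For the removal of a convex set from a polyhedron, several extensions of the concavity cut are available (Balas and Margot, 2013; Towle and Luedtke, 2022), and Bienstock et al. (2020) prove convergence in the limit for rounds of related cuts. We are not aware of an earlier bound on the rank of cone adaptation.

We study this rank for a fixed level set, allowing every point of the level set as an apex. Let $r(n,N)$ be the largest rank of an instance in which at most $N$ vertices of $P$ lie in the level set. For $N\ge n\ge2$ we prove

$$\Big\lfloor\frac n2\Big\rfloor\log_2\frac{2N}{n}\;\le\;r(n,N)\;\le\;n+n\ln\frac Nn.\tag{1.3}$$

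Thus the rank is bounded by a polynomial in $n$ and $m$, whatever the objective function and the coefficients may be. The upper bound needs no FC condition. The lower bound holds for strictly concave functions, so imposing FC would not change the order of growth. For polytopes with at most $2n$ facets we determine the largest rank up to a factor $O(\log n)$.

These results count rounds, not running time. The lower bounds apply to Porembski's cuts. The upper bound uses the free choice of the apex, and we do not claim it for his particular rule.

Section 2 defines the cuts and their rank. The upper bound is proved in Section 3 and the lower bounds in Section 4. Section 5 shows how the proof of the upper bound yields a finite sequence of cuts when the optimal value is not known in advance.

## 2. Adapted cuts and their rank

We fix a level set $L=L(\gamma)$ and write

$$P=\{x\in\mathbb R^n\mid s_j(x)\ge0,\ j=1,\dots,m\}$$

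with affine functions $s_j$. For a compact convex set $Q\subseteq P$ and a point $a$, let $C(a,Q)=a+\operatorname{cone}(Q-a)$ be the smallest cone with apex $a$ that contains $Q$. We put $C(a,\emptyset)=\{a\}$.

DEFINITION 2.1. Let $h$ be affine. The inequality $h(x)\le0$ is an *adapted cut* for $Q$ with apex $a$ if

$$h(a)>0\qquad\text{and}\qquad C(a,Q)\cap\{h>0\}\subseteq L.\tag{2.4}$$

For a polytope $Q$ this says that $a\in L$ is cut off and that each edge of the cone reaches the hyperplane $h=0$ no later than it leaves $L$. Concavity cuts arise when $a$ is a vertex of $Q$. In Porembski (2002, Section 2) the apex is obtained by moving a vertex to the boundary of $L$ along the normal of its concavity cut.

We set $P^0=P$ and let $P^r$ consist of the points of $P^{r-1}$ that satisfy all adapted cuts for $P^{r-1}$. An adapted cut for $Q$ is also an adapted cut for every compact convex subset of $Q$. Hence for $r\ge1$

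$$P^r=\{x\in P\mid x\text{ satisfies all adapted cuts for }P^{r-1}\}.\tag{2.5}$$

For the same reason, any $r$ rounds of selected adapted cuts leave a superset of $P^r$.

An adapted cut is *valid*, that is, it eliminates from $Q$ only points of $L$. Therefore each $P^r$ contains

$$\overline P=\operatorname{cl}\operatorname{conv}(P\setminus L),$$

and no valid cuts of any kind can produce a smaller set. For $\gamma=\widehat f$ this set plays the role of the polytope $\overline P(\widehat f)$ in Porembski (2002); see also Hillestad and Jacobsen (1980). It is empty precisely when $\widehat f$ is the optimal value.

DEFINITION 2.2. The *rank* of $(P,L)$ is the least $r$ with $P^r=\overline P$.

The upper and the lower bounds both rest on one inequality.

LEMMA 2.1. *Let $h$ be affine with $h(a)>0$. For an affine function $s$ consider the condition*

$$s(a)\,h(y)\le s(y)\,h(a)\qquad\text{for all }y\in Q.\tag{2.6}$$

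*(a) If $h\le0$ is an adapted cut for $Q$ with apex $a$, then (2.6) holds for every $s$ that is nonnegative on $L$.*

*(b) If $a\in P$ and (2.6) holds for $s_1,\dots,s_m$, then $C(a,Q)\cap\{h\ge0\}\subseteq P$. If also $P\cap\{h>0\}\subseteq L$, then $h\le0$ is an adapted cut for $Q$.*

*Proof.* (a) We may assume $y\ne a$. Since $L$ is bounded, $h$ cannot stay positive on the ray from $a$ through $y$. Thus $h(y)<h(a)$, and the ray contains a point $z$ with $h(z)=0$. Since $L$ is closed, $z\in L$, and so

$$0\le s(z)=\frac{s(y)h(a)-s(a)h(y)}{h(a)-h(y)}.$$

(b) The affine function $h(a)s_j-s_j(a)h$ vanishes at $a$ and is nonnegative on $Q$. Hence it is nonnegative on $C(a,Q)$. At a point $z$ of this cone with $h(z)\ge0$ we get $s_j(z)\ge s_j(a)h(z)/h(a)\ge0$ for all $j$. Both assertions follow. □

Difficulties with concavity cuts in reverse convex programs are well known (Gurlitz and Jacobsen, 1991). The following example shows why the apex must be allowed to leave the current polytope.

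EXAMPLE 2.1. Let $P=\operatorname{conv}\{(\pm2,0,1),(0,\pm2,-1)\}$, and let $L$ be the ball with center $(0,0,3/2)$ and squared radius $17/4$. Its boundary contains the two upper vertices and the four edge midpoints $(\pm1,\pm1,0)$. Thus $\overline P=P\cap\{x_3\le0\}$.

Suppose that the current polytope is the convex hull of $\overline P$ and two points $(\pm\lambda,0,t)\in P$ with $\lambda,t>0$, as it is initially. Only these two vertices admit concavity cuts, because at $(\pm1,\pm1,0)$ an edge of $P$ leaves $L$ immediately. Let the line through the two vertices meet the boundary of $L$ at $(\pm\mu,0,t)$, where $\mu>0$. The two deepest concavity cuts are $(1+\mu)x_3\le t(1\pm x_1)$. They leave the convex hull of $\overline P$ and the points $(0,\pm\mu,t)/(1+\mu)$.

This is the same situation with $x_1$ and $x_2$ interchanged. Rounds of concavity cuts therefore never reach $\overline P$. By Theorem 3.1 below, two rounds of adapted cuts do.

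## 3. An upper bound in the exact case

### 3.1. INTRODUCTION

We measure an inequality by the number of vertices of the original polytope that violate it. Suppose that we wish to derive $h\le0$ from an apex $a\in P$ with $h(a)>0$. Condition (2.6) is automatic for $s_j$ if $s_j(a)=0$. By Lemma 2.1(b), it is therefore enough to have derived

$$h_j:=h-\frac{h(a)}{s_j(a)}\,s_j\le0\qquad\text{for all }j\text{ with }s_j(a)>0.\tag{3.7}$$

These functions satisfy $h_j\le h$ on $P$ and $h_j(a)=0$. We shall choose $a$ so that each inequality in (3.7) cuts off at most a fraction $1-1/n$ of the vertices cut off by $h\le0$.

### 3.2. CHOICE OF THE APEX

The next lemma is a variant of the centerpoint theorem of Rado (1946), and it adapts the usual proof by Helly's theorem. For the use of centerpoints in oracle algorithms for convex minimization, see Basu and Oertel (2017).

LEMMA 3.1. *Let $h$ be affine and positive at exactly $k\ge1$ vertices of $P$, but not on all of $P$. Then there exists $a\in P$ with $h(a)>0$ such that every affine function $g$ with $g\le h$ on $P$ and $g(a)\le0$ is positive at no more than $k-\lceil k/n\rceil$ vertices of $P$.*

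*Proof.* Let $W_g$ denote the set of vertices at which $g$ is positive. Call $g$ *heavy* if $g\le h$ on $P$ and $|W_g|>k-k/n$. Then $W_g\subseteq W_h$, and $W_g$ misses fewer than $k/n$ elements of $W_h$. Consequently any $n$ of these sets have a common element.

Fix $z\in P$ with $h(z)\le0$. For heavy $g$, project $\operatorname{conv}(W_g)$ from the center $z$ onto the hyperplane $\{h=1\}$. Since $h>0$ on $\operatorname{conv}(W_g)$, the image is well defined and convex. We obtain finitely many convex sets in a space of dimension $n-1$, any $n$ of which intersect. By Helly's theorem they have a common point. Hence one ray from $z$ meets $\operatorname{conv}(W_g)$ for every heavy $g$.

Let $a$ be the last point of $P$ on this ray. A heavy function $g$ satisfies $g(z)\le h(z)\le0$ and is positive somewhere on the segment from $z$ to $a$. Therefore $g(a)>0$. Since $h$ itself is heavy, the lemma follows. □

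### 3.3. THE NUMBER OF ROUNDS

Define

$$\rho_n(0)=0,\qquad\rho_n(k)=1+\rho_n\big(k-\lceil k/n\rceil\big)\quad(k\ge1).\tag{3.8}$$

The function $k-\lceil k/n\rceil=\lfloor k(n-1)/n\rfloor$ is nondecreasing, and so is $\rho_n$.

PROPOSITION 3.1. *Let $h$ be affine and positive at exactly $k$ vertices of $P$, but not on all of $P$. If $P\cap\{h>0\}\subseteq L$, then $h\le0$ holds on $P^{\rho_n(k)}$.*

*Proof.* We use induction on $k$. For $k=0$ the inequality holds on $P$. For $k\ge1$ choose $a$ according to Lemma 3.1 and form the functions (3.7). Since $h_j\le h$ on $P$, no $h_j$ is positive on all of $P$, and $P\cap\{h_j>0\}\subseteq L$. Since $h_j(a)=0$, each $h_j$ is positive at no more than $k-\lceil k/n\rceil$ vertices. By induction all inequalities (3.7) hold on $Q=P^{\rho_n(k)-1}$. Lemma 2.1(b) shows that $h\le0$ is an adapted cut for $Q$. □

THEOREM 3.1. *If at most $N$ vertices of $P$ lie in $L$, then the rank of $(P,L)$ is at most $\rho_n(N)$. We have $\rho_n(N)=N$ for $N\le n$, and*

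$$\rho_n(N)\le n+n\ln(N/n)\qquad\text{for }N\ge n.\tag{3.9}$$

*In particular, the rank is always at most $n+n^2\big(1+\ln(m/n)\big)$.*

*Proof.* If $\overline P\ne\emptyset$, then $\overline P$ is the intersection of the halfspaces $\{h\le0\}$ that contain it. Each such $h$ satisfies the assumptions of Proposition 3.1 with $k\le N$. If $\overline P=\emptyset$, then $P\subseteq L$. Choose an affine $h$ with $h(P)=[0,1]$ and apply the proposition to $h$ and to $1-h$. In both cases $P^{\rho_n(N)}=\overline P$.

Give each positive integer $i$ the weight $1/\lceil i/n\rceil$. The step from $k$ to $k-\lceil k/n\rceil$ removes $\lceil k/n\rceil$ integers from $\{1,\dots,k\}$, and their total weight is at least one. Hence, for $N\ge n$,

$$\rho_n(N)\le\sum_{i=1}^N\frac1{\lceil i/n\rceil}\le n+\sum_{i=n+1}^N\frac ni\le n+n\ln\frac Nn.$$

The value for $N\le n$ is immediate from (3.8). Finally, $P$ has at most $\binom mn$ vertices, and $\ln\binom mn\le n(1+\ln(m/n))$. □

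When $P\subseteq L$, all apices can be placed on the boundary of $L$, as in Porembski's procedure. In Lemma 3.1 take the last point of $L$ on the ray, and in (3.7) use all affine functions that are nonnegative on $L$. The argument of Lemma 2.1(b) then gives (2.4) directly.

## 4. Lower bounds

### 4.1. INTRODUCTION

To bound the rank from below, we show that certain points survive $r$ rounds because certain others survive $r-1$ rounds. This pattern is familiar from Chvátal et al. (1989). Our points are built from powers of a large number, a device also used in the stretched grids of Bukh et al. (2011). Inequality (2.6) then becomes a comparison of exponents.

We first treat the exponents and then convert them into instances of (1.1). A polytope constructed inside a hyperplane is regarded as full-dimensional in that hyperplane.

### 4.2. RESISTANT SETS

Let $E\subset\mathbb Z_+^\nu$ be finite. Every nonempty subset of $E$ is called *$0$-resistant*. For $r\ge1$, a nonempty set $S\subseteq E$ is *$r$-resistant* if for every $e\in E$ there are an index $j$ and an $(r-1)$-resistant set $S'\subseteq S$ with

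$$e'_j<e_j\qquad\text{for all }e'\in S'.\tag{4.10}$$

For example, if $E$ is the set of unit vectors, then any $r+1$ of them form an $r$-resistant set. We need two further examples.

LEMMA 4.1. *For integers $q\ge1$ and $T\ge0$ there is a set $E\subset\mathbb Z_+^{2q}$ with $q2^T$ elements that is $\big(q(T+1)-1\big)$-resistant.*

*Proof.* For $1\le i\le q$ and $1\le t\le2^T$, let $e(i,t)$ have the entries $t$ and $2^T+1-t$ in positions $2i-1$ and $2i$, and zeros elsewhere. Let $E$ consist of these vectors.

Consider sets $S=\{e(i,t)\mid 1\le i\le q,\ t\in I_i\}$, where each $I_i$ either is empty, in which case we put $r_i=0$, or consists of $2^{r_i-1}$ consecutive integers with $r_i\ge1$. We show by induction that $S$ is $r$-resistant if $\sum_i r_i=r+1$. This is clear for $r=0$. Let $r\ge1$ and $e=e(i,t)$.

If $r_i\ge2$, one half of $I_i$ lies entirely below $t$ or entirely above $t$. Keep this half and take $j=2i-1$ or $j=2i$, respectively. If $r_i=1$, delete $I_i$. If $r_i=0$, halve or delete another interval so that the sum decreases by one. In the last two cases take $j=2i-1$.

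Vectors $e(i',t')$ with $i'\ne i$ vanish in position $j$, whereas $e_j\ge1$. Thus (4.10) holds in every case. The choice $r_1=\dots=r_q=T+1$ gives the lemma. □

LEMMA 4.2. *Let $E$ consist of the $k\times p$ arrays with exactly one nonzero entry in each row, these entries being $1,\dots,k$ in some order. Then $E$ is $R$-resistant for $R=\sum_{u=1}^k(pu-1)$, and $R\ge p\binom k2$.*

*Proof.* A *position* consists of a number $t\in\{1,\dots,k\}$, prescribed cells in distinct rows for the values $t+1,\dots,k$, and a nonempty set $J$ of cells in the other $t$ rows. Let $S$ be the set of arrays that have the larger values in their prescribed cells and the value $t$ in $J$. We show by induction on

$$r=|J|-1+\sum_{u=1}^{t-1}(pu-1)$$

that $S$ is $r$-resistant. The case $r=0$ is clear.

If $|J|=1$ and $t\ge2$, we can regard the cell of $t$ as prescribed and allow all $p(t-1)$ cells of the remaining rows for $t-1$. This changes neither $S$ nor $r$. For $r\ge1$ we may therefore assume $|J|\ge2$.

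Let $e\in E$. If $e\in S$, let $j$ be the cell in which $e$ has the value $t$, and remove $j$ from $J$. Every array of the new position has an entry smaller than $t$ in cell $j$.

If $e\notin S$, let $u\ge t$ be the largest value that $e$ places in a cell not permitted for it, and call this cell $j$. All values above $u$ occupy their prescribed cells in $e$, so $j$ is none of those cells. Every array of $S$ therefore has an entry smaller than $u$ in cell $j$, and we remove an arbitrary element of $J$.

In both cases $r$ decreases by one and (4.10) holds. The set $E$ is the position with $t=k$ and $|J|=kp$. □

### 4.3. FROM RESISTANT SETS TO POLYTOPES

Let $E\subset\mathbb Z_+^\nu$ itself be $R$-resistant, and put $M=2^{R+4}|E|^2$. A polyhedron $D\subset\mathbb R^d$, $d\ge\nu$, with recession cone $K$ is a *model* of $E$ if the following conditions hold.

(M1) $D\subseteq K\subseteq\mathbb R_+^d$ and $\dim K=d$.

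(M2) For each $e\in E$ there is a $z\in D$ with $z_j=M^{e_j}$ for $j=1,\dots,\nu$.

(M3) For each $z\in D$ there is an $e\in E$ with $z_j\ge M^{e_j}/|E|$ for $j=1,\dots,\nu$.

For every $d\ge\nu$, one model is

$$D=\operatorname{conv}\{(M^{e_1},\dots,M^{e_\nu},0,\dots,0)\mid e\in E\}+\mathbb R_+^d.\tag{4.11}$$

Here (M3) holds because some coefficient of the convex combination is at least $1/|E|$. This model has at most $|E|$ vertices.

Now fix any model. By adding a short vector from the interior of $K$ to the points in (M2), we obtain points $z^e\in D\cap\operatorname{int}K$ with $z^e_j\le2M^{e_j}$ for $j\le\nu$. Choose $0<\kappa\le1/(2|E|)$ so that the closed ball of radius $\kappa$ around each $z^e$ lies in $K$. For nonempty $S\subseteq E$ and $0\le r\le R$ define

$$b(S,r)=2^r\sum_{e\in S}z^e.$$

By (M1) these points lie in $D$.

LEMMA 4.3. *Let $a$ have distance at most $\kappa$ from $D$. Then $a_1,\dots,a_\nu>0$. Moreover, let $S$ be $r$-resistant with $1\le r\le R$, and put $b=b(S,r)$. Then there are $j\le\nu$ and an $(r-1)$-resistant set $S'$ such that $b'=b(S',r-1)$ satisfies*

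$$a+b\in K,\qquad\tfrac12b-b'\in K,\qquad a_j>4b'_j.\tag{4.12}$$

*Proof.* Take $z\in D$ with $\|a-z\|\le\kappa$, and choose $e$ by (M3). Then $a_j\ge M^{e_j}/(2|E|)>0$ for all $j\le\nu$. The ball of radius $\kappa$ around $b$ lies in $K$, so $a+b=z+(b+a-z)\in K$.

Choose $j$ and $S'\subseteq S$ as in (4.10). Then $\frac12b-b'=2^{r-1}\sum_{e'\in S\setminus S'}z^{e'}\in K$, and

$$4b'_j\le2^{r+2}|E|\,M^{e_j-1}<\frac{M^{e_j}}{2|E|}\le a_j.\qquad\square$$

The objective functions are obtained as follows. For a polytope $F$ put

$$f(x)=-\operatorname{dist}(x,F)-\eta\|x\|^2,\qquad\gamma=\min_{x\in F}f(x).\tag{4.13}$$

For $\eta>0$ this function is strictly concave with compact level sets, and $F\subseteq L(\gamma)$. Every point of $L(\gamma)$ has distance at most $\eta\max_F\|x\|^2$ from $F$. We choose $\eta$ so that this is at most $\kappa$.

Let $\ell(z)$ denote the sum of the coordinates of $z\in\mathbb R^d$. Fix a number $B$ that exceeds $\kappa\sqrt d$, $2\ell(b(E,R))$, and $2\ell(v)$ for every vertex $v$ of $D$.

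PROPOSITION 4.1. *Let $P=D\cap\{\ell\le2B\}$, and let $L=L(\gamma)$ be given by (4.13) for $F=D\cap\{\ell\le B\}$. Then every vertex of $P$ in $L$ is a vertex of $D$, and the rank of $(P,L)$ exceeds $R$.*

*Proof.* The hyperplane $\ell=2B$ misses $L$, which proves the first assertion. We show by induction on $r\le R$ that $b(S,r)\in P^r$ whenever $S$ is $r$-resistant. All these points lie in $P$, which settles $r=0$.

Suppose that $r\ge1$ and $b=b(S,r)\notin P^r$. By (2.5) there is an adapted cut $h\le0$ for $P^{r-1}$, with apex $a\in L$, such that $h(b)>0$. Write $h=\theta-g$ with $g$ linear. Every ray from $b$ with direction in $K\setminus\{0\}$ meets $\ell=2B$ in a point of $P\setminus L$, where $h\le0$. Hence $g\ge0$ on $K$, and $0\le g(b)<\theta$.

Choose $j$ and $b'$ by Lemma 4.3. By induction $b'\in P^{r-1}$, and (4.12) gives

$$h(a)\le\theta+g(b)<2\theta,\qquad h(b')\ge\theta-\tfrac12g(b)>\tfrac12\theta.$$

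The coordinate $x_j$ is positive on $L$. Lemma 2.1(a) therefore yields $a_j\le4b'_j$, contradicting (4.12).

Thus $b(E,R)\in P^R$. This point is not in $\overline P$, because $\overline P\subseteq\{\ell\ge B\}$. □

This proof uses points outside $L$, which can never be eliminated. If the incumbent solution is optimal, there are no such points. In that case we use two copies of the model.

PROPOSITION 4.2. *In the hyperplane $H=\{(x,x')\in\mathbb R^{2d}\mid\ell(x)+\ell(x')=B\}$ let $P=(D\times D)\cap H$, and let $L\subset H$ be given by (4.13) for $F=P$. Then $P$ is a polytope of dimension $2d-1$, we have $\gamma=\min_Pf$, and the rank of $(P,L)$ exceeds $R$.*

*Proof.* By (M1), $P$ is bounded. It contains the polytopes

$$Q(S,r)=\{(x,x')\in H\mid x,x'\in b(S,r)+K\},$$

which have dimension $2d-1$ by the choice of $B$. Since $\overline P=\emptyset$, it suffices to prove $Q(S,r)\subseteq P^r$ for all $r$-resistant $S$ and $r\le R$. We use induction, the case $r=0$ being clear.

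Let $r\ge1$ and $b=b(S,r)$. Suppose that $h\le0$ is an adapted cut for $P^{r-1}$ with apex $(a,a')$ and that $h$ is positive somewhere on $Q(S,r)$. Let $\theta$ be the maximum of $h$ on the polytope $(K\times K)\cap H$. It is attained on an extreme ray of $K\times K$, and on such a ray one of the two components vanishes. Interchanging the copies if necessary, we may assume that it is attained at a point $(0,w)$.

As $0\notin H$, the function $\theta-h$ is the restriction to $H$ of a linear function $g$. We have $g\ge0$ on $K\times K$ and $g(0,w)=0$. Since $h$ is positive at a point of $(b,b)+K\times K$, it follows that $0\le g(b,b)<\theta$.

Both $a$ and $a'$ lie within distance $\kappa$ of $D$. By Lemma 4.3, $(a+b,a'+b)\in K\times K$, and so $h(a,a')<2\theta$. Take $j$, $S'$ and $b'$ from Lemma 4.3 applied to $a$, and choose $\lambda>0$ with

$$y=(b',b'+\lambda w)\in H.$$

Then $y\in Q(S',r-1)\subseteq P^{r-1}$, and

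$$h(y)=\theta-g(b',b')\ge\theta-\tfrac12g(b,b)>\tfrac12\theta.$$

Lemma 2.1(a), applied to the coordinate $x_j$ of the first copy, gives $a_j\le4b'_j$. This contradicts (4.12), and (2.5) completes the induction. □

### 4.4. POLYTOPES WITH FEW VERTICES OR FEW FACETS

THEOREM 4.1. *For $N\ge n\ge2$ the bounds (1.3) hold, so that $r(n,N)=\Theta\big(n\log(2N/n)\big)$ with absolute constants. Moreover, $r(n,N)=N$ for $1\le N\le n$, and $r(2,N)=\lfloor\log_2N\rfloor+1$ for all $N\ge1$. All this remains true if only strictly concave functions are admitted.*

*Proof.* The upper bounds follow from Theorem 3.1, since $\rho_2(N)=\lfloor\log_2N\rfloor+1$.

For the lower bound in (1.3) let $q=\lfloor n/2\rfloor$ and $T=\lfloor\log_2(N/q)\rfloor$. Apply Proposition 4.1 to the set of Lemma 4.1 and the model (4.11) with $d=n$. At most $q2^T\le N$ vertices lie in $L$, and the rank is at least

$$q(T+1)>q\log_2(N/q)\ge q\log_2(2N/n).$$

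For $n=2$ the number $q(T+1)$ equals $\rho_2(N)$. For $N\le n$ use instead the $N$ unit vectors of $\mathbb Z^N$, which form an $(N-1)$-resistant set. □

The next two theorems concern an optimal incumbent solution. Since $L(\widehat f)\subseteq L(\min_Pf)$ for every incumbent value $\widehat f$, they also bound the number of rounds of any exact algorithm that eliminates $P$ by adapted cuts while updating its incumbent.

THEOREM 4.2. *Let $n\ge3$ and $N\ge n^3$. There are a polytope $P$ of dimension at most $n$ with at most $N$ vertices and a strictly concave function $f$ such that the rank for $\gamma=\min_Pf$ is at least*

$$\frac12\Big\lfloor\frac{n+1}4\Big\rfloor\log_2\frac N{n^3}.$$

*For $N\ge n^4$ this is $\Omega(n\log N)$.*

*Proof.* Let $q=\lfloor(n+1)/4\rfloor$ and $T=\lfloor\frac12\log_2(N/n^3)\rfloor$. Apply Proposition 4.2 to the set of Lemma 4.1 and the model (4.11) with $d=2q$. The dimension is $4q-1\le n$, and the rank is at least $q(T+1)$.

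By the choice of $B$, each vertex of $P$ lies on an unbounded edge of $D\times D$. Such an edge starts at one of at most $|E|^2$ vertices and has one of $4q$ directions. Thus $P$ has at most $4q^34^T\le n^34^T\le N$ vertices. □

To obtain few facets we need a more economical model. We adapt the description of the permutahedron by a sorting network, which is due to Goemans (2015). A sorting network on $k$ wires is a fixed sequence of comparators that sorts every input, where a comparator replaces the values on two wires by their minimum and maximum. There are sorting networks with $O(k\log k)$ comparators (Ajtai et al., 1983).

THEOREM 4.3. *Every instance of dimension at most $n$ with at most $2n$ facets has rank $O(n^2)$. For all large $n$ there is such an instance, with $f$ strictly concave and $\gamma=\min_Pf$, whose rank is $\Omega(n^2/\log n)$.*

*Proof.* A polytope with at most $2n$ facets has at most $4^n$ vertices, so the first assertion follows from Theorem 3.1.

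For the second, let $k,p\ge2$, take $E$ and $R$ from Lemma 4.2, and fix a sorting network on $k$ wires with $c=O(k\log k)$ comparators. We use $\nu=kp$ variables $x_{il}$ and one further variable for each comparator, so that $d=kp+c$.

The input on wire $i$ is $\sum_lx_{il}$. If a comparator has inputs $u,v$ and variable $w$, we define its lower output to be $w$ and its upper output to be $w'=u+v-w$. All values on the wires, including the final outputs $o_1,\dots,o_k$, are then linear functions of the variables. Let $D$ be defined by

$$x_{il}\ge1,\qquad w\le u\ \text{ and }\ w\le v\ \text{ at each comparator},\qquad o_t\ge M^t.\tag{4.14}$$

Its recession cone $K$ is obtained by replacing $1$ and $M^t$ with zero. In particular $D\subseteq K$.

At each comparator, $(u,v)$ is a convex combination of $(w,w')$ and $(w',w)$. Going backwards through the network, we see that at any point of $K$ the vector of values on the wires is, at every stage, a convex combination of permutations of $(o_1,\dots,o_k)$. Hence all variables are nonnegative on $K$. If we set $x_{il}=1$ and choose each $w$ slightly below $\min\{u,v\}$, all inequalities defining $K$ are strict. This proves (M1).

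For (M2), set $x_{il}=M^{e_{il}}$ and $w=\min\{u,v\}$ at each comparator. The network sorts the row sums, so $o_t=M^t+p-1$.

For (M3), take a point of $D$ and write its vector of row sums as a convex combination of the $k!$ permutations of $(o_1,\dots,o_k)$. Some permutation $\pi$ has coefficient at least $1/k!$. Each row $i$ therefore contains an entry of size at least $M^{\pi(i)}/(p\,k!)$. Place $\pi(i)$ in that cell to obtain an array $e\in E$. Since all $x_{il}\ge1$ and $|E|=p^kk!\ge p\,k!$, condition (M3) holds.

Proposition 4.2 now gives an instance of dimension $2d-1$ and rank greater than $p\binom k2$. By (4.14) it has at most $2(kp+2c+k)\le2(2d-1)$ facets. Choose $p=\lceil\log_2k\rceil+1$, so that $d=O(k\log k)$, and take the largest $k$ with $2d-1\le n$. Then $k=\Omega(n/\log n)$, and $p\binom k2=\Omega(n^2/\log n)$. □

## 5. Finite sequences of cuts and implementation

A round contains infinitely many cuts, and the rank refers to a fixed level. The proof of Proposition 3.1, however, uses only finitely many cuts, and its apices do not depend on $L$. It can therefore be carried out while the incumbent solution changes.

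Let $Q$ denote the current polytope, initially $P$, and take any point of $P$ as the first incumbent. For an affine function $h$ that is not positive on all of $P$, the procedure CUT$(h)$ is as follows.

1. If $h\le0$ on $P$, return. Otherwise choose $a$ according to Lemma 3.1.
2. Call CUT$(h_j)$ for each function $h_j$ in (3.7).
3. Evaluate $f$ at $a$ and at the points where the edges of $C(a,Q)$ meet the hyperplane $h=0$. If the best of these points improves the incumbent, make it the new incumbent.
4. Replace $Q$ by $Q\cap\{h\le0\}$.

PROPOSITION 5.1. *Let $P$ have $N$ vertices, and let $h$ be affine with $h(P)=[0,1]$. The calls CUT$(h)$ and CUT$(1-h)$ generate fewer than $2m^{\rho_n(N)}$ cuts, each of them adapted with respect to the current level set $L(\widehat f)$. Afterwards $Q=\emptyset$, and the incumbent is an exact global optimum.*

*Proof.* By Lemma 3.1, calls that generate a cut are nested to depth at most $\rho_n(N)$. Each makes at most $m$ further calls, which gives the bound.

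After Step 2 the inequalities (3.7) hold on $Q$. By Lemma 2.1(b), the set $C(a,Q)\cap\{h\ge0\}$ lies in $P$. It is thus a polytope whose vertices are the points examined in Step 3, and these points are feasible. After Step 3 they all lie in $L(\widehat f)$, so the cut in Step 4 satisfies (2.4).

At the end $Q$ satisfies both $h\le0$ and $h\ge1$, and hence is empty. Every eliminated point has an objective value at least as large as that of the final incumbent. □

We do not propose this as a practical method, since the construction in Lemma 3.1 uses the vertices of $P$. In Step 1 one may instead take any vertex $a$ of $P$ with $h(a)>0$, found by linear programming. Each $h_j$ vanishes at this vertex, so the procedure remains finite and exact, but the bound on the nesting depth becomes $N$.

Two gaps remain. The ratio of the two bounds in (1.3) tends to $2\ln2$ when $n$ is even and $N\to\infty$, and we do not know the exact leading constant for $n\ge3$. We also do not know whether the factor $\log n$ in Theorem 4.3 can be removed.

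## References

Ajtai, M., Komlós, J. and Szemerédi, E. (1983), Sorting in $c\log n$ Parallel Steps, *Combinatorica* 3, 1–19.

Balas, E. and Margot, F. (2013), Generalized Intersection Cuts and a New Cut Generating Paradigm, *Mathematical Programming* 137, 19–35.

Basu, A. and Oertel, T. (2017), Centerpoints: A Link between Optimization and Convex Geometry, *SIAM Journal on Optimization* 27, 866–889.

Bienstock, D., Chen, C. and Muñoz, G. (2020), Outer-Product-Free Sets for Polynomial Optimization and Oracle-Based Cuts, *Mathematical Programming* 183, 105–148.

Bukh, B., Matoušek, J. and Nivasch, G. (2011), Lower Bounds for Weak Epsilon-Nets and Stair-Convexity, *Israel Journal of Mathematics* 182, 199–228.

Chvátal, V. (1973), Edmonds Polytopes and a Hierarchy of Combinatorial Problems, *Discrete Mathematics* 4, 305–337.

Chvátal, V., Cook, W. and Hartmann, M. (1989), On Cutting-Plane Proofs in Combinatorial Optimization, *Linear Algebra and its Applications* 114/115, 455–499.

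Del Pia, A. (2026), A Quadratic Upper Bound on the Chvátal Rank of Polytopes in the 0/1-Cube, arXiv:2609.32210.

Goemans, M.X. (2015), Smallest Compact Formulation for the Permutahedron, *Mathematical Programming* 153, 5–11.

Gurlitz, T.R. and Jacobsen, S.E. (1991), On the Use of Cuts in Reverse Convex Programs, *Journal of Optimization Theory and Applications* 68, 257–274.

Hillestad, R.J. and Jacobsen, S.E. (1980), Reverse Convex Programming, *Applied Mathematics and Optimization* 6, 63–78.

Horst, R. and Tuy, H. (1996), *Global Optimization: Deterministic Approaches*, 3rd edition, Springer, Berlin.

Majthay, A. and Whinston, A. (1974), Quasi-Concave Minimization Subject to Linear Constraints, *Discrete Mathematics* 9, 35–59.

Porembski, M. (2001), Finitely Convergent Cutting Planes for Concave Minimization, *Journal of Global Optimization* 20, 113–136.

Porembski, M. (2002), Cone Adaptation Strategies for a Finite and Exact Cutting Plane Algorithm for Concave Minimization, *Journal of Global Optimization* 24, 89–107.

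Rado, R. (1946), A Theorem on General Measure, *Journal of the London Mathematical Society* 21, 291–300.

Rothvoß, T. and Sanità, L. (2017), 0/1 Polytopes with Quadratic Chvátal Rank, *Operations Research* 65, 212–220.

Towle, E. and Luedtke, J. (2022), Intersection Disjunctions for Reverse Convex Sets, *Mathematics of Operations Research* 47, 297–319.

Tuy, H. (1964), Concave Programming under Linear Constraints, *Soviet Mathematics* 5, 1437–1440.
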